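# Sharp First-Stage Thresholds for Heterogeneous Treatment Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurate the first stage must be in the continuous-treatment model of the orthogonal random forest (Oprescu, Syrgkanis and Wu, 2019), in which the effect varies with the controls. The answer is a constant rather than a rate. Let the treatment noise be independent of the covariates, with a positive, absolutely continuous density on an interval of half-width 1. Suppose that the treatment regression is estimated to within $\chi$, and that no estimate of the outcome regression is available. If the noise law is known, the oracle rate is attainable for $\chi<1$, and no estimator is uniformly consistent for $\chi\ge1$. If the noise law is unknown, even within an arbitrarily small neighborhood, the threshold drops to exactly $1/3$. Below the threshold the minimax risk is the oracle rate plus the probability that the first-stage error exceeds $\chi$, and a convex program attains it. For an arbitrary known bounded noise, the threshold is the radius of completeness of the zeros of its moment generating function.

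## 1 Introduction

A basic task in causal inference is to estimate the effect of a treatment $T$ on an outcome $Y$ as a function of a few features $X\in[0,1]^d$, while adjusting for many controls $W$. Oprescu, Syrgkanis and Wu (2019), henceforth OSW, formulate it through the equations

$$Y=\mu_0(X,W)\,T+f_0(X,W)+\varepsilon,\qquad T=g_0(X,W)+\eta, \tag{1}$$

with target $\theta_0(x)=\mathbb E[\mu_0(X,W)\mid X=x]$. Their noise $\eta$ is bounded. When the slope $\mu_0$ depends on $W$, the sufficient condition they offer for identification is that $\eta$ be independent of $W$. We study this model with a scalar treatment and independent noise.

The orthogonal random forest (ORF) of OSW combines forest weights (Wager and Athey, 2018) with a Neyman orthogonal moment (Chernozhukov et al., 2018). Its error is that of an oracle who knows the nuisance functions, plus the square of the first-stage root mean squared error. To match the oracle, this bound needs both the treatment regression and the outcome regression to be learned at a polynomial rate.

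We show how far that requirement can be relaxed. Scale the treatment so that the support of $\eta$ has length 2, and suppose that $\eta$ has a positive, absolutely continuous density there. Examples are truncated Gaussian noise and the uniform noise in the experiments of OSW. Assume only that the error in $g_0$ exceeds $\chi$ with probability at most $\kappa$. Under Lipschitz dependence on $x$, the minimax risk has the following order.

| | $\chi<1/3$ | $1/3<\chi<1$ | $\chi\ge1$ |
|---|---|---|---|
| noise law known | $n^{-1/(2+d)}+\kappa$ | $n^{-1/(2+d)}+\kappa$ | $1$ |
| noise law unknown | $n^{-1/(2+d)}+\kappa$ | $1$ | $1$ |

The first stage may therefore be inconsistent or misspecified, and it may omit confounders. Its errors do not affect the rate until they reach a fixed fraction of the range of the noise. Ignorance of the noise law divides that fraction by exactly three. As an application, the admissible sparsity in the Forest Lasso guarantee of OSW rises to its fourth power, up to a logarithm, and the outcome equation no longer needs to be sparse or linear in $W$.

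The closest work concerns higher-order orthogonality. Mackey, Syrgkanis and Zadik (2018) found that non-Gaussian treatment noise allows second-order orthogonal moments. Jin, Mackey and Syrgkanis (2025) obtain error $O(n^{-1/2}+\epsilon^r)$ from first-stage error $\epsilon$ when the noise is independent and its $(r+1)$-st cumulant is nonzero. Both papers assume a constant effect. Bonhomme et al. (2026) construct higher-order orthogonal moments in general moment models. At any fixed order, bounds of this kind vanish only if the first-stage error does. Our class of noise laws is narrower than that of Jin et al. Within it, we allow arbitrary bounded heterogeneity in $W$, remove the first-stage term altogether, and locate the point at which this becomes impossible.

Our lower bounds are structure-agnostic in the sense of Balakrishnan, Kennedy and Wasserman (2023): they limit what can be deduced from the accuracy of the first stage. Other sharp results restrict the nuisance functions through smoothness (Kennedy et al., 2024) or through approximation by a learner class (Gu, 2026; Hu and Simchi-Levi, 2026).

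The second stage can also be viewed as a random coefficient regression (Beran and Hall, 1992) with a mismeasured regressor. Identification under measurement error without side information goes back to Reiersøl (1950); see also Schennach and Hu (2013). In those two works the regression function is common to all units. Here the slope, the intercept and the measurement error may be arbitrarily dependent.

## 2 Estimation via Convolution Equations

We observe $2n$ independent copies of $(X,W,T,Y)$ from (1), with $W\in[-1,1]^{d_\nu}$, $|\mu_0|\le1$ and $|Y|\le L$. The noise $\eta$ has a mean-zero law $F$ and is independent of $(X,W)$, and $\mathbb E[\varepsilon\mid X,W,T]=0$. Fix a target $x$. Conditional laws given $X$ are part of the specification of a distribution.

The first stage uses half of the data to produce an estimate $\hat g(W)$ of $g_0(x,W)$ by any method. We condition on that half and write

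$$U=T-\hat g(W),\qquad \Delta=g_0(x,W)-\hat g(W),\qquad q_0=\mathbb E[Y\mid X,W].$$

Given $X=x$, we then have $U=\Delta+\eta$ and $Y=q_0+\mu_0\eta+\varepsilon$.

For a compactly supported measure or distribution $\nu$ on $\mathbb R$, write $\dot\nu(du)=u\,\nu(du)$ and $\mathcal L\nu(z)=\int e^{zu}\nu(du)$, so that $\mathcal L\dot\nu=(\mathcal L\nu)'$. We identify an integrable function with the measure of which it is the density. The norm of the Sobolev space $H^{-j}$ is given by

$$\|\nu\|_{-j}^2=\int_{\mathbb R}|\mathcal L\nu(it)|^2(1+t^2)^{-j}\,dt .$$

It satisfies $\|\rho*\nu\|_{-j}\le\|\rho\|_{TV}\|\nu\|_{-j}$ and $\|\nu\|_{-2}\le2\|\nu\|_{TV}$, where $\|\cdot\|_{TV}$ is the total mass of the variation.

For $S\in\{1,U,Y\}$, define the observable measure $P_S(I)=\mathbb E[S\,\mathbf 1\{U\in I\}\mid X=x]$. Let $\pi$ be the law of $\Delta$ given $X=x$, and let

$$q(I)=\mathbb E[q_0\mathbf 1\{\Delta\in I\}\mid X=x],\qquad m(I)=\mathbb E[\mu_0\mathbf 1\{\Delta\in I\}\mid X=x].$$

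Put $\mathcal T_F(q,m)=q*F+m*\dot F$. Independence of $\eta$ gives

$$P_1=\pi*F,\qquad P_U=\mathcal T_F(\dot\pi,\pi),\qquad P_Y=\mathcal T_F(q,m),\qquad \theta_0(x)=m(\mathbb R). \tag{2}$$

The following property of the noise takes the place of orthogonality.

**Definition 2.1 (Stability).** The law $F$ is *$(b,C_0)$-stable* if $|m(\mathbb R)|\le C_0\|\mathcal T_F(q,m)\|_{-2}$ for all finite signed measures $q,m$ on $[-b,b]$.

## 3 Convolution Forest

**Weights.** The second stage puts weights $a_i$ on the remaining $n$ observations and forms $\hat P_S=\sum_i a_iS_i\delta_{U_i}$. We consider two choices.

- *Ball weights* are uniform on $\{i:\|X_i-x\|\le n^{-1/(2+d)}\}$, and are zero if this set is empty.
- *Forest weights* average the leaf weights of $B\ge n/s$ trees, each grown on a random subsample of size $s$. The trees are honest, balanced and random-split, with bounded leaf size, as in Specification 1 of OSW.

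For such trees, the expected largest distance from $x$ to a point with positive leaf weight is $O(s^{-1/(2\alpha d)})$. Here $\alpha$ is a constant determined by the splitting parameters (Wager and Athey, 2018; OSW, Theorem 3.1).

**Known noise law.** Fix $\chi\le1$. Minimize $\|\hat P_Y-\mathcal T_F(\tilde q,\tilde m)\|_{-2}$ over signed measures on $[-\chi,\chi]$ with $\|\tilde q\|_{TV}\le L$ and $\|\tilde m\|_{TV}\le1$. Return $\hat\theta_F=\tilde m(\mathbb R)$.

**Unknown noise law.** The law $F$ can be eliminated from (2), since

$$(\pi*\pi)*P_Y-(\pi*m)*P_U-(\pi*q-m*\dot\pi)*P_1=0. \tag{3}$$

We treat the three bracketed measures as free unknowns. Call $(\rho,\sigma,\tau)$ *feasible* if all three are signed measures on $[-2\chi,2\chi]$, $\rho$ is a probability measure, $\|\sigma\|_{TV}\le1$ and $\|\tau\|_{TV}\le L+1$. The estimator is

$$\hat\theta=\hat\sigma(\mathbb R),\qquad(\hat\rho,\hat\sigma,\hat\tau)\in\operatorname*{argmin}_{\text{feasible}}\big\|\rho*\hat P_Y-\sigma*\hat P_U-\tau*\hat P_1\big\|_{-2}. \tag{4}$$

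Both programs are convex. Their minima exist by weak compactness, and we break ties by taking the smallest estimate. Cancelling an unknown common factor by convolution is the idea behind the cross-relation method of blind channel identification (Xu et al., 1995). Here we recover one functional, and the factors themselves need not be identified.

## 4 Convergence and Minimax Analysis

Throughout, $L\ge5$ is a fixed constant.

**Assumption 4.1.** The distribution and the first stage satisfy the following.

1. **Model.** The data follow (1) under the conditions of Section 2.
2. **Boundedness.** $|U|\le L$ and $|Y|\le L$.
3. **Full support.** $X$ has a density with values in $[1/L,L]$.
4. **Smooth signal.** For $S\in\{1,U,Y\}$ and $t\in\mathbb R$, the map $x'\mapsto\mathbb E[Se^{itU}\mid X=x']$ is $L(1+|t|)$-Lipschitz.
5. **First stage.** $\Pr(|\Delta|>\chi\mid X=x)\le\kappa$, where $\kappa\in[0,1]$.

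Item 4 holds for large $L$ if $g_0,q_0,\mu_0$ are uniformly Lipschitz in $X$ and the conditional law of $W$ is Lipschitz in total variation.

**Theorem 4.2 (Error Bound).** *Suppose that $\chi\le1$ and that $F$ is $(3\chi,C_0)$-stable. Under Assumption 4.1,*

$$\mathbb E\big[(\hat\theta-\theta_0(x))^2\big]^{1/2}=O(\epsilon_n+\kappa),$$

*where $\epsilon_n=n^{-1/(2+d)}$ for ball weights and $\epsilon_n=s^{-1/(2\alpha d)}+\sqrt{s/n}$ for forest weights. The same bound holds for $\hat\theta_F$ if $F$ is $(\chi,C_0)$-stable. The constant depends only on $C_0,L,d$ and the tree parameters.*

Let $\Omega$ be the set of strictly positive, absolutely continuous probability densities on $[-1,1]$, with norm $\|\omega\|_{AC}=\int_{-1}^1(|\omega|+|\omega'|)$. Let $F_\omega$ be the law with density $\omega$, translated to have mean zero. For $\omega_0\in\Omega$ and $\zeta>0$, put

$$\mathcal N(\omega_0,\zeta)=\{F_\omega:\ \omega\in\Omega,\ \|\omega-\omega_0\|_{AC}<\zeta\}.$$

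**Theorem 4.3 (Stability).** *For every $\omega_0\in\Omega$ and $b<1$ there are $C_0,\zeta>0$ such that all laws in $\mathcal N(\omega_0,\zeta)$ are $(b,C_0)$-stable.*

We now state the thresholds. For a set $\mathcal F$ of noise laws, let

$$\mathfrak R_n(\mathcal F,\chi,\kappa)=\inf_{\tilde\theta}\ \sup\ \mathbb E|\tilde\theta-\theta_0(x)|.$$

The supremum is over distributions that satisfy Assumption 4.1 with $F\in\mathcal F$, for a given $\hat g$. The infimum is over all functions of the $n$ second-stage observations, including their controls. The constants below do not depend on $n$, $\kappa$, $\hat g$ or $d_\nu\ge1$.

**Theorem 4.4 (Threshold for a Known Noise Law).** *For every $\omega\in\Omega$,*

$$\mathfrak R_n(\{F_\omega\},\chi,\kappa)=\begin{cases}\Theta(n^{-1/(2+d)}+\kappa),&\chi<1,\\ \Theta(1),&\chi\ge1.\end{cases}$$

**Theorem 4.5 (Threshold for an Unknown Noise Law).** *Let $\omega_0\in\Omega$.*

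1. *If $\chi<1/3$, then $\mathfrak R_n(\mathcal N(\omega_0,\zeta),\chi,\kappa)=\Theta(n^{-1/(2+d)}+\kappa)$ for all sufficiently small $\zeta>0$. The estimator (4) with ball weights attains this rate without knowing $\omega_0$.*
2. *If $\chi>1/3$, then $\mathfrak R_n(\mathcal N(\omega_0,\zeta),\chi,\kappa)=\Theta(1)$ for every $\zeta>0$.*

The same dichotomy holds over one fixed class: the densities with $\|\omega\|_{C^2}\le C_1$ and $\omega\ge1/C_1$, for any $C_1>2$ (Appendix C.3). We do not settle the boundary case $\chi=1/3$.

An informal count explains the constant. Two competing explanations of $P_Y$ involve four unknown measures, each on an interval of length $2\chi$. They must agree on an interval of length $2+2\chi$. The unknowns outnumber the constraints when $8\chi>2+2\chi$.

By Markov's inequality we may take $\kappa=\min\{1,\mathbb E[|\Delta|^r\mid X=x]/\chi^r\}$ for any $r$. Thus, for noise in $\Omega$, the single estimator (4) with $\chi=1/4$ is robust to all orders at once. The case $r=2$ recovers the squared first-stage term in Theorem 4.2 of OSW. If $\Pr(|\Delta|>t\mid X=x)\le2e^{-t^2/v^2}$, then $v\le\chi/\sqrt{\log n}$ already gives the oracle rate.

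## 5 General Bounded Noise

Outside $\Omega$, the length of the support does not determine the threshold. Let $F$ be any mean-zero law whose support has a convex hull of length 2. Let $\mathcal Z$ be the set of complex zeros of $\mathcal LF$, taken without multiplicity, and define

$$\chi^*(F)=\inf\{b:\ \mathcal L\nu\text{ vanishes on }\mathcal Z\text{ for some nonzero complex measure }\nu\text{ on }[-b,b]\}.$$

This is the radius of completeness of the exponentials $\{e^{zu}:z\in\mathcal Z\}$, studied by Beurling and Malliavin (1967). Taking $\nu$ to be a translate of $F$ shows that $\chi^*(F)\le1$.

**Theorem 5.1 (Consistency Threshold).** *The risk $\mathfrak R_n(\{F\},\chi,0)$ tends to zero if $\chi<\chi^*(F)$, and is bounded away from zero if $\chi>\chi^*(F)$. If $\chi<\chi^*(F)/3$, then the estimator (4) with ball weights is uniformly consistent over the same class.*

**Example 5.2.** Theorems 4.4 and 5.1 give $\chi^*(F_\omega)=1$ for $\omega\in\Omega$. The average of $j$ independent draws from $F_\omega$ has transform $\mathcal LF_\omega(z/j)^j$, so its threshold is $1/j$. In particular, known symmetric triangular noise tolerates half the first-stage error that known uniform noise on the same support does.

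## 6 Application to the Forest Lasso

Suppose that $g_0(X,W)=\langle W,\gamma_0(X)\rangle$, and that the regression of $T$ on $W$ satisfies Assumption 5.1 of OSW. That is, the coefficients are $k$-sparse and Lipschitz in $x$, the population gradient is Lipschitz in $x$, and a conditional restricted eigenvalue condition holds with constant $c_0$. Theorem 5.2 of OSW states that their Forest Lasso, with penalty $\lambda$ of order $s^{-1/(2\alpha d)}+\sqrt{s\ln(d_\nu/\delta)/n}$, satisfies

$$\|\hat\gamma-\gamma_0(x)\|_1\le\frac{2\lambda k}{c_0-32k\sqrt{s\ln(d_\nu/\delta)/n}} \tag{5}$$

with probability $1-\delta$, provided that the denominator is positive.

**Corollary 6.1.** *In this setting, let $F=F_\omega$ with $\omega\in\Omega$. Suppose that items 1–4 of Assumption 4.1 hold for $\hat g=\langle\cdot,\gamma\rangle$ whenever $\|\gamma-\gamma_0(x)\|_1\le1/4$. Run the Forest Lasso and then (4), with forest weights, $\chi=1/4$ and $s=\Theta(n^{\alpha d/(1+\alpha d)})$. There is a constant $c>0$ such that*

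$$k\sqrt{\log(nd_\nu)}\le c\,n^{\frac1{2+2\alpha d}}\quad\Longrightarrow\quad\mathbb E|\hat\theta-\theta_0(x)|=O\big(n^{-\frac1{2+2\alpha d}}\big).$$

*Proof.* Take $\delta=1/n$. For small $c$ the right side of (5) is at most $1/4$, so $|\Delta|\le1/4$ with probability at least $1-1/n$. On this event apply Theorems 4.2 and 4.3 with $\kappa=0$. Off it, the error is at most 2. ∎

Corollary B.1 of OSW reaches this rate, up to a logarithm, for $k=O(n^{1/(8+8\alpha d)})$. It covers more noise laws, but it needs $\mu_0$ and $f_0$ to be sparse linear functions of $W$.

## A Proof of Theorem 4.3: Stability

The two endpoints of the noise density carry separate copies of $q-m$ and $q+m$. We combine this observation with a compactness–uniqueness argument of the kind used in control theory (Bardos, Lebeau and Rauch, 1992).

If $\omega$ has mean $c$, then $\mathcal T_{F_\omega}(q,m)=\delta_{-c}*\mathcal T_\omega(q-cm,m)$. It therefore suffices to prove the stability inequality for $\mathcal T_\omega$.

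Let $\mathcal X_b$ be the closed subspace of $H^{-3}\times H^{-3}$ consisting of pairs supported in $[-b,b]$. Extend $\omega$ by zero, and let $D$ denote the distributional derivative. Then

$$D\mathcal T_\omega(q,m)=\underbrace{\omega(-1)\,\delta_{-1}*(q-m)-\omega(1)\,\delta_1*(q+m)}_{\text{endpoint term}}+\underbrace{q*k_0+m*k_1}_{\text{interior term}},$$

where $k_0,k_1\in L^1[-1,1]$ are the ordinary derivatives of $\omega(u)$ and $u\omega(u)$. We regard $D\mathcal T_\omega$ as an operator from $\mathcal X_b$ to $H^{-3}$.

**The endpoint term is bounded below.** Its two summands are supported in $[-1-b,-1+b]$ and $[1-b,1+b]$, which are disjoint because $b<1$. Each summand is recovered by multiplying by a smooth cutoff, and this is a bounded operation on $H^{-3}$. Since $\omega(\pm1)>0$, the norm of the endpoint term is at least a constant times $\|q\|_{-3}+\|m\|_{-3}$.

**The interior term is compact.** Convolution with a smooth, compactly supported function maps bounded sets of $\mathcal X_b$ to $C^1$-bounded sets of functions with a common compact support. It is therefore compact. Convolution with $k\in L^1$ has operator norm at most $\|k\|_{L^1}$, so it is a norm limit of compact operators.

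An operator that is bounded below, plus a compact operator, has closed range and a finite-dimensional kernel. So $D\mathcal T_\omega$ has these two properties on $\mathcal X_b$ for every $b<1$.

**The kernel is trivial.** Suppose that it contains a nonzero pair, and choose $b'\in(b,1)$. The translates of that pair by $h\in[0,b'-b]$ all lie in the kernel on $\mathcal X_{b'}$. They are linearly independent, because translation multiplies a nonzero entire transform by $e^{hz}$. This contradicts finite dimensionality.

By the open mapping theorem, $D\mathcal T_{\omega_0}$ is bounded below on $\mathcal X_b$. The displayed formula also shows that $\|D\mathcal T_\omega-D\mathcal T_{\omega_0}\|=O(\|\omega-\omega_0\|_{AC})$. Hence, uniformly over $\omega$ near $\omega_0$,

$$\|m\|_{-3}\le C\|D\mathcal T_\omega(q,m)\|_{-3}\le C\|\mathcal T_\omega(q,m)\|_{-2}.$$

Finally, pairing $m$ with a smooth cutoff equal to 1 on $[-1,1]$ gives $|m(\mathbb R)|\le C'\|m\|_{-3}$. ∎

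## B Proof of Theorem 4.2: Estimation Error

**Lemma B.1 (Weighting Error).** *For $S\in\{1,U,Y\}$, we have $\mathbb E\|\hat P_S-P_S\|_{-2}^2=O(\epsilon_n^2)$.*

*Proof.* It suffices to show that $\sum_ja_jS_je^{itU_j}$ estimates $\mathbb E[Se^{itU}\mid X=x]$ with mean squared error $O((1+t^2)\epsilon_n^2)$, and then to integrate against $(1+t^2)^{-2}$.

For ball weights of radius $h=n^{-1/(2+d)}$, let $n_x$ be the number of points in the ball. Given the features, and if $n_x\ge1$, the bias is at most $L(1+|t|)h$ and the variance is at most $L^2/n_x$. If $n_x=0$, the error is at most $L$. Since $n_x$ is binomial with mean of order $nh^d$, we have $\mathbb E[1/(1+n_x)]=O(1/(nh^d))=O(h^2)$.

For forest weights, honesty lets us replace each $S_je^{itU_j}$ by its conditional mean given $X_j$ when computing the expectation. The bias is therefore $O((1+|t|)s^{-1/(2\alpha d)})$. The statistic is a Monte Carlo approximation, with $B$ draws, to a $U$-statistic of order $s$ whose kernel is bounded by $L$. By the variance bound of Hoeffding (1948), its variance is at most $L^2(s/n+1/B)$. ∎

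*Proof of Theorem 4.2.* Both estimators lie in $[-1,1]$, so we may assume that $\kappa<1$. Let bars denote the objects of Section 2 computed conditionally on both $X=x$ and $|\Delta|\le\chi$. The second event depends only on $W$, so (2) and (3) hold for the barred objects. The measures $\bar\pi,\bar q,\bar m$ are supported in $[-\chi,\chi]$, and

$$\|\bar P_S-P_S\|_{TV}\le2L\kappa,\qquad|\bar m(\mathbb R)-\theta_0(x)|\le2\kappa.$$

Put $e=\max_S\|\hat P_S-\bar P_S\|_{-2}$. By Lemma B.1, $\mathbb E[e^2]^{1/2}=O(\epsilon_n+\kappa)$.

Let $\Psi(\rho,\sigma,\tau)=\rho*\bar P_Y-\sigma*\bar P_U-\tau*\bar P_1$. On the feasible set, $\|\Psi\|_{-2}$ differs from the objective in (4) by at most $(L+3)e$. The barred triple in (3) is feasible and makes $\Psi$ zero. Therefore

$$\|\Psi(\hat\rho,\hat\sigma,\hat\tau)\|_{-2}\le2(L+3)e. \tag{6}$$

On the other hand, (2) gives, for every feasible triple,

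$$\Psi(\rho,\sigma,\tau)=\mathcal T_F\big(\rho*\bar q-\sigma*\dot{\bar\pi}-\tau*\bar\pi,\ \ \rho*\bar m-\sigma*\bar\pi\big). \tag{7}$$

Both arguments are supported in $[-3\chi,3\chi]$, and the second has total mass $\bar m(\mathbb R)-\sigma(\mathbb R)$. Stability now yields

$$|\hat\theta-\theta_0(x)|\le2C_0(L+3)e+2\kappa.$$

For $\hat\theta_F$, the pair $(\bar q,\bar m)$ is feasible and has objective at most $e$. Hence the minimizer satisfies

$$\|\mathcal T_F(\tilde q-\bar q,\tilde m-\bar m)\|_{-2}\le2e. \tag{8}$$

These arguments are supported in $[-\chi,\chi]$, so $|\hat\theta_F-\theta_0(x)|\le2C_0e+2\kappa$. ∎

## C Proofs of Theorems 4.4 and 4.5: Thresholds

**Proof outline.** The upper bounds follow from Theorems 4.2 and 4.3, with $b=\chi$ or $b=3\chi$, or from the trivial estimator 0. For the lower bounds, we first show that the controls can be made uninformative. We then turn two solutions of the convolution equations into two models with the same law of $(U,Y)$. Finally, we construct such solutions for every $\chi>1/3$. In every instance $\varepsilon$ is bounded and independent of the other primitives, so the additional condition $\mathbb E[\eta\mid X,W,\varepsilon]=0$ of OSW holds.

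### C.1 Two reductions

A *latent model* consists of a noise $\eta\sim F$ and an independent random triple $(\Delta,A,\mu)$. It generates $U=\Delta+\eta$ and $Y=A+\mu\eta$. It is *admissible* if $F\in\mathcal F$, $|\mu|\le1$, $|U|\le L$, $|Y|\le L$ and $\Pr(|\Delta|>\chi)\le\kappa/2$.

The first reduction uses the familiar device of randomizing over many cells (Robins and Ritov, 1997; Balakrishnan et al., 2023).

**Lemma C.1.** *Suppose that two admissible latent models give the same law of $(U,Y)$, and that their values of $\mathbb E\mu$ are $\theta_1$ and $\theta_2$. Then $\mathfrak R_n(\mathcal F,\chi,\kappa)\ge|\theta_1-\theta_2|/2$ for every $n$.*

*Proof.* Let $X$ and $W$ be independent and uniform, and divide the range of $W$ into $J$ cells of equal volume. Under prior $j\in\{1,2\}$, use the noise law of model $j$ and draw an independent triple from model $j$ for each cell. On that cell set

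$$g_0=\hat g+\Delta,\qquad\mu_0=\mu,\qquad f_0=A-\mu g_0,\qquad\varepsilon=0.$$

Let $J\to\infty$ with $n$ fixed. By the law of large numbers, Assumption 4.1 holds with prior probability tending to one, and $\theta_0(x)\to\theta_j$ in probability.

With probability tending to one, the $W_i$ fall in distinct cells. Given such covariates, the pairs $(U_i,Y_i)$ are independent draws from the common law under either prior. So the total variation distance between the two laws of the data tends to zero.

We may restrict attention to estimators with values in $[-1,1]$. The two Bayes risks of any such estimator sum to at least $|\theta_1-\theta_2|-o(1)$, and each is at most its worst-case risk plus $o(1)$. ∎

**Lemma C.2.** *Let $\chi\le2$. For $j=1,2$, let $F_j\in\mathcal F$ be supported in $[-2,2]$, let $\pi_j$ be a probability measure on $[-\chi,\chi]$, and let $q_j,m_j$ be signed measures with bounded densities with respect to $\pi_j$. Suppose that*

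$$\pi_1*F_1=\pi_2*F_2,\qquad\mathcal T_{F_1}(q_1,m_1)=\mathcal T_{F_2}(q_2,m_2),\qquad m_1(\mathbb R)\ne m_2(\mathbb R). \tag{9}$$

*Then $\inf_n\mathfrak R_n(\mathcal F,\chi,0)>0$.*

*Proof.* Let $K(v,\mu)$ be a smooth probability density supported inside $[-1,1]^2$. In model $j$, give $(\Delta,v,\mu)$ the following law on $[-\chi,\chi]\times[-1,1]^2$:

$$\Big\{\tfrac14\pi_j(d\Delta)-c\,\partial_\mu K\;m_j(d\Delta)-c\,\partial_vK\;(q_j-\dot m_j)(d\Delta)\Big\}\,dv\,d\mu .$$

The derivative terms integrate to zero. For a small $c>0$, common to both models, these measures are nonnegative and hence are probability laws. Set $A=v+\mu\Delta$, so that $Y=v+\mu U$. Then $|U|\le4$ and $|Y|\le5$, and both models are admissible.

For a smooth test function $\varphi(u,y)$, define

$$\varphi_0(u)=\tfrac14\int_{[-1,1]^2}\varphi(u,v+\mu u)\,dv\,d\mu,\qquad\varphi_1(u)=\int K(v,\mu)\,\partial_y\varphi(u,v+\mu u)\,dv\,d\mu.$$

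By integration by parts, integrating $\varphi(u,v+\mu u)$ against $-\partial_\mu K$ gives $u\varphi_1(u)$, and integrating it against $-\partial_vK$ gives $\varphi_1(u)$. With $u=\Delta+\eta$, we also have

$$u\,m_j(d\Delta)+(q_j-\dot m_j)(d\Delta)=q_j(d\Delta)+\eta\,m_j(d\Delta).$$

Consequently

$$\mathbb E_j\varphi(U,Y)=\int\varphi_0\,d(\pi_j*F_j)+c\int\varphi_1\,d\mathcal T_{F_j}(q_j,m_j),$$

which does not depend on $j$. Another integration by parts gives $\mathbb E_j\mu=c\,m_j(\mathbb R)$. Now apply Lemma C.1. ∎

### C.2 Lower bounds for a fixed noise law

Fix $\omega\in\Omega$ with mean $c$. Write $\eta=\xi-c$, where $\xi$ has density $\omega$.

**The case $\chi\ge1$.** Let $\xi'$ be an independent copy of $\xi$. Consider the two triples $(\Delta,A,\mu)=(\xi',\pm(c-\xi'),\pm1)$. They give $U=\xi+\xi'-c$ and $Y=\pm(\xi-\xi')$. Exchanging $\xi$ and $\xi'$ shows that the two laws of $(U,Y)$ coincide. Since $|\Delta|\le1$, Lemma C.1 gives $\mathfrak R_n\ge1$.

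**The term $\kappa$.** For any $\chi$, use these triples with probability $\kappa/2$ and the triple $(0,0,0)$ otherwise. Lemma C.1 gives $\mathfrak R_n\ge\kappa/2$.

**The term $n^{-1/(2+d)}$.** Take $X$ and $W$ independent and uniform, $g_0=\hat g$, and $Y=\mu_0(X)\eta+\varepsilon$. Let $\varepsilon$ be independent with density $\cos^2(\pi u/2)$ on $[-1,1]$. Compare $\mu_0=0$ with $\mu_0(X)=(h-\|X-x\|)_+$, where $h\le1$. Both satisfy Assumption 4.1.

The square root of the density of $\varepsilon$ is Lipschitz, so the squared Hellinger distance for one observation is $O(h^{2+d})$. Take $h$ to be a small multiple of $n^{-1/(2+d)}$. Le Cam's two-point bound then gives a risk of at least a constant times $h$.

This completes the proofs of Theorem 4.4 and of part 1 of Theorem 4.5.

### C.3 The construction for $\chi>1/3$

By monotonicity we may take $\kappa=0$ and $\chi=1/3+\ell\le1$ with $\ell>0$. We construct objects satisfying (9), with $F_1,F_2\in\mathcal N(\omega_0,\zeta)$.

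**Step 1: A nearby law whose transform splits into three factors.** Choose $\beta\in\mathbb R$ so that $e^{-\beta u}\omega_0(u)$ has equal values at $u=\pm1$. The 2-periodic extension of this function is positive and absolutely continuous. Its Fejér means are therefore positive and converge to it in $\|\cdot\|_{AC}$.

After normalizing, we obtain $\omega_1\in\Omega$ with $\|\omega_1-\omega_0\|_{AC}<\zeta$, equal to $e^{\beta u}$ times a trigonometric polynomial of period 2. Let $c$ be its mean, and put $F_1=F_{\omega_1}$. Termwise integration gives

$$M(z):=\mathcal LF_1(z)=e^{-cz}\,r_0(z)\sinh(z+\beta),$$

where $r_0$ is a real rational function with $r_0(z)=O(1/|z|)$ at infinity. Write

$$y=\frac{z+\beta}3,\qquad\mathsf S=\sinh y,\qquad\mathsf C_\pm=2\cosh y\pm1,\qquad G=\mathsf S/y.$$

We regard all of these as functions of $z$, and primes denote derivatives in $z$. Then

$$\sinh(z+\beta)=\mathsf S\,\mathsf C_-\mathsf C_+,\qquad\mathsf C_\pm'=\tfrac23\mathsf S.$$

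The functions $\mathsf S$ and $\mathsf C_\pm$ are transforms of signed measures on $\{-\frac13,0,\frac13\}$. The function $G$ is the transform of $\frac32e^{\beta u}$ on $[-\frac13,\frac13]$. Both $\mathsf C_\pm$ and $G$ are positive on the real axis.

**Step 2: Moving a factor between the noise and the first-stage error.** Since $M(0)=1$, the rational function $yr_0$ is finite and nonzero at $z=0$. Let $p_0$ be its denominator in lowest terms.

The function $\mathsf C_-$ has infinitely many zeros, which are non-real and come in conjugate pairs. Choose a real polynomial $p_1$, of degree at least $\deg p_0+5$, whose roots are distinct zeros of $\mathsf C_-$. Define

$$r=\frac{y\,p_0(z)(1+c_1z)}{p_1(z)},\qquad R=\frac{r\,\mathsf C_-}{\mathsf S}.$$

The function $R=(r/y)\,\mathsf C_-/G$ is analytic and nonzero at 0. We choose $c_1\in\mathbb R$ so that $R'(0)=0$.

By the choice of $p_0$ and $p_1$, the two functions

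$$GR=(r/y)\,\mathsf C_-,\qquad\Sigma:=MR=e^{-cz}\,r_0r\,\mathsf C_-^2\mathsf C_+$$

are entire. They are real on the real axis. Since $r=O(|z|^{-3})$, they satisfy

$$|GR|\le C(1+|z|)^{-4}e^{|\operatorname{Re}z|/3},\qquad|e^{cz}\Sigma|\le C(1+|z|)^{-4}e^{|\operatorname{Re}z|}.$$

By the Paley–Wiener theorem they are transforms of real $C^2$ functions, supported in $[-\frac13,\frac13]$ and in the support of $F_1$ respectively.

Let $N=1+\lambda R$. For small $\lambda>0$, the products $GN$ and $MN$ are thus transforms of strictly positive functions on these two intervals. Let $H_0$ be the transform of the uniform law on $[-\ell,\ell]$, and define probability measures by

$$\mathcal LF_2=\frac{MN}{N(0)},\qquad\mathcal L\pi_1=\frac{GNH_0}{G(0)N(0)},\qquad\mathcal L\pi_2=\frac{GH_0}{G(0)}.$$

Then $\pi_1*F_1=\pi_2*F_2$. The law $F_2$ has mean zero because $M'(0)=R'(0)=0$, and it lies in $\mathcal N(\omega_0,\zeta)$ for small $\lambda$. Each $\pi_j$ is supported in $[-\chi,\chi]$ and has a continuous density that is positive on $(-\chi,\chi)$.

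**Step 3: Matching the outcome measures.** Logarithmic differentiation gives

$$\frac{\Sigma'}\Sigma=r_1+\frac43\frac{\mathsf S}{\mathsf C_-}+\frac23\frac{\mathsf S}{\mathsf C_+},\qquad r_1=-c+\frac{(r_0r)'}{r_0r}.$$

The rational function $r_1$ has no pole at 0, because $\Sigma(0)\ne0$. Neither does $r$, because $p_1(0)\neq0$. Let $H$ be the transform of a smooth probability density supported in $[-\ell/2,\ell/2]$, multiplied by the reduced denominators of $r$ and $r_1$. Then $H(0)\ne0$, and $H$, $Hr$ and $Hr_1$ are transforms of smooth real functions on $[-\ell/2,\ell/2]$.

Define $m$, $q$ and $q^*$ by

$$\mathcal Lm=H\mathsf C_+,\qquad\mathcal Lq=-H\big(r_1\mathsf C_++\tfrac23\mathsf S\big),\qquad\mathcal Lq^*=\tfrac43Hr\,\mathsf C_+ .$$

These are smooth real functions supported in $[-\chi+\ell/2,\chi-\ell/2]$. They therefore have bounded densities with respect to both $\pi_1$ and $\pi_2$. The formula for $\Sigma'/\Sigma$, together with $\Sigma=Mr\mathsf C_-/\mathsf S$, gives

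$$\mathcal Lq\cdot\Sigma+\mathcal Lm\cdot\Sigma'=\frac43H\mathsf C_+\frac{\mathsf S}{\mathsf C_-}\,\Sigma=\mathcal Lq^*\cdot M.$$

Since $MN=M+\lambda\Sigma$, it follows that

$$\mathcal T_{F_2}\big(N(0)q,\ N(0)m\big)=\mathcal T_{F_1}\big(q+\lambda q^*,\ m\big).$$

The total masses of $N(0)m$ and $m$ differ by $\lambda R(0)H(0)\mathsf C_+(0)\ne0$. Thus (9) holds, and Lemma C.2 proves part 2 of Theorem 4.5. ∎

**The fixed class.** The set $\{\omega\in\Omega:\|\omega\|_{C^2}\le C_1,\ \omega\ge1/C_1\}$ has compact closure in $\Omega$. Finitely many neighborhoods from Theorem 4.3 cover it, which gives the upper bound for $\chi<1/3$. For $\chi>1/3$, run the construction with $\omega_1\equiv1/2$. The density of $F_2$ tends to $\omega_1$ in $C^2[-1,1]$ as $\lambda\to0$, so both laws belong to the class.

## D Omitted Proofs from Section 5

We use two classical results, stated here with the real and imaginary axes exchanged. Say that an entire function $\Phi$ is in the *Cartwright class* if it has exponential type and $\int\log^+|\Phi(it)|\,(1+t^2)^{-1}dt<\infty$.

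- **Krein's theorem** (see Levin, 1996, Lecture 16). Suppose that an entire function $\Phi$ is a quotient of bounded analytic functions in each half-plane $\pm\operatorname{Re}z>0$. Then $\Phi$ is in the Cartwright class, and its type is $\limsup\log|\Phi(z)|/|z|$ as $|z|\to\infty$ along the real axis.
- **The multiplier theorem** (Beurling and Malliavin, 1962). If $\Phi$ is in the Cartwright class and $\ell>0$, there is a nonzero entire function $H$ of type at most $\ell$ such that $H$ and $H\Phi$ are bounded on the imaginary axis.

*Proof of Theorem 5.1.* Write $M=\mathcal LF$. The poles of $M'/M$ are simple, and they are exactly the points of $\mathcal Z$.

**Consistency.** Let $b<\chi^*(F)$, and suppose that $\mathcal T_F(q,m)=0$ for measures $q,m$ on $[-b,b]$. Then $\mathcal Lm\cdot M'/M=-\mathcal Lq$ is entire. So $\mathcal Lm$ vanishes on $\mathcal Z$, and hence $m=0$.

The pairs of measures on $[-b,b]$ whose total variations are bounded by a fixed constant form a weakly compact metrizable set. On this set $m(\mathbb R)$ is continuous, and so is $\|\mathcal T_F(q,m)\|_{-2}$, by dominated convergence. It follows that, over this set,

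$$\sup\{|m(\mathbb R)|:\ \|\mathcal T_F(q,m)\|_{-2}\le t\}\to0\qquad\text{as }t\to0.$$

Use this fact in place of stability in Appendix B. Equation (8) with $b=\chi$ shows that $\hat\theta_F$ is uniformly consistent. Equations (6) and (7) with $b=3\chi$ show the same for $\hat\theta$. Both estimators are bounded, so their risks tend to zero.

**Inconsistency.** Let $\chi>\chi^*(F)$. By monotonicity we may assume that $\chi\le2$. Choose $b<\chi$ and a nonzero measure $\nu$ on $[-b,b]$ whose transform vanishes on $\mathcal Z$. Then $\Phi=-\mathcal L\nu\cdot M'/M$ is entire.

In each half-plane, multiplying its numerator and denominator by a suitable exponential writes $\Phi$ as a quotient of bounded analytic functions. On the real axis $|M'/M|\le2$. By Krein's theorem, $\Phi$ is in the Cartwright class and has type at most $b$.

Apply the multiplier theorem with $\ell=(\chi-b)/2$, and multiply the resulting $H$ by the transform of a smooth probability density supported in $[-\ell,\ell]$. By the Paley–Wiener theorem, $H\Phi$ and $H\mathcal L\nu$ are now transforms of smooth functions $q$ and $m$ supported in $[-\chi,\chi]$. They satisfy $\mathcal T_F(q,m)=0$ and $m\ne0$. Passing to real or imaginary parts, we may take them to be real.

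Evaluating the transforms at $z=0$ shows that $\int q=0$. If $\int m=0$ as well, replace both functions by their antiderivatives. These are supported in $[-\chi,\chi]$ and satisfy the same equation, and the order of the zero of $\mathcal Lm$ at the origin falls by one. After finitely many steps, $\int m\ne0$.

Now apply Lemma C.2 with $F_1=F_2=F$, with $\pi_1=\pi_2$ uniform on $[-\chi,\chi]$, and with the pairs $(q,m)$ and $(0,0)$. ∎
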